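# Backward Coupling Has the Least Bias of Any Monotone Series for $1/Z$ at Geometric Truncation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Russian roulette turns a sequence of improving estimates of a reciprocal normalizing constant $1/Z$ into an unbiased estimate. Wei and Murray built such a sequence from i.i.d. importance weights $w$ by coupling a Metropolis–Hastings chain backwards. It starts at $1/w$, it never increases, and its mean tends to $1/Z$ whenever $w$ and $1/w$ are integrable. We prove that no sequence with these three properties has smaller bias at a geometric truncation time, for any weight distribution. The inequality is exact and non-asymptotic. It extends to another truncation time $N$ if and only if $(\Pr(N\ge n))_{n\ge1}$ is completely monotone.

At large fixed budgets, such sequences gain at most a constant factor when the weight tail is regularly varying with index $\alpha>1$. The leading constant can be improved if $\alpha>2$, but not if the weights have infinite variance. For truncation tails of order $n^{-\gamma}$, with $\gamma>1$ and $\mathbb E[w^{-2}]<\infty$, one of these sequences gives finite variance only if backward coupling does. We also give closed-form monotone sequences for $Z^{-k}$ and $-\log Z$ that have least bias at geometric times.

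## 1 Introduction

Bayesian inference is doubly intractable when the likelihood contains a normalizing constant $Z$ that cannot be computed. Lyne et al. (2015) showed that signed unbiased estimates of $1/Z$ are enough for consistent pseudo-marginal inference. Such estimates are usually made by randomly truncating an infinite series whose terms are computed from importance weights.

Wei and Murray (2017) obtained a series by applying the backward coupling of Glynn and Rhee (2014) to an independence Metropolis–Hastings chain. The partial sums of their Rao–Blackwellized backward coupled estimator (RBBCE) never increase. This makes the estimator integrable and unbiased without tuning, however heavy the upper tail of the weights. Could a different series keep this guarantee and converge faster?

Much is known about the chain itself, including its exact transition probabilities and convergence rates (Liu, 1996; Smith and Tierney, 1996; Wang, 2022). Deligiannidis et al. (2024) proved that its common random numbers coupling is maximal, obtained polynomial rates for unbounded weights, and analysed a coupled estimator of $1/Z$. Kurennoy et al. (2026) compared the chain with importance resampling and identified an optimal worst-case exponent among rules that select one of the proposals. These optimality results concern couplings of one chain, or worst-case rates for sampling. We compare RBBCE with all monotone series, at each weight distribution separately, and obtain three kinds of result.

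First, RBBCE has exactly the least bias at a geometric truncation time (Theorem 1). A competitor need not come from a Markov chain, and it may be designed for the distribution on which it is tested, as long as it remains correct on the others. We characterize all truncation times for which this optimality holds. They include the power law in Wei and Murray's experiments.

Second, a fixed budget is not one of these truncation times once it allows two steps, so some improvement is then possible. For regularly varying weights with tail index $\alpha>1$, the improvement is at most a constant factor. A lasting improvement exists when $\alpha>2$, and none exists when the weights have infinite variance (Propositions 3 and 4).

Third, suppose that the truncation tail has order $n^{-\gamma}$ with $\gamma>1$, and that $\mathbb E[w^{-2}]<\infty$. Then RBBCE has finite variance exactly when $\mathbb E[w^{1+\gamma}]<\infty$, and no monotone series needs less (Proposition 5).

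## 2 Preliminaries

An importance sampler with proposal $Q$ and target $P=P^*/Z$ returns independent weights $w_i=P^*(X_i)/Q(X_i)$ with mean $Z$. We treat it as a black box, so estimators see only $w_0,w_1,\dots$.

A *weight law* is a probability distribution $\mu$ on $(0,\infty)$ for which
$$
Z(\mu)=\mathbb E_\mu[w]\quad\text{and}\quad h(\mu)=\mathbb E_\mu[1/w]
$$
are finite. We omit $\mu$ when it is clear. For $x>0$ we write
$$
\begin{aligned}
\bar\mu(x)&=\mu(w>x), & z(x)&=\mathbb E[\min(w,x)],\\
\Pi(x)&=\mathbb E[w;\,w>x]/Z, & \lambda(x)&=\mathbb E[(1-w/x)_+]=1-z(x)/x .
\end{aligned}
$$
The quantity $\Pi(x)$ is the probability under the target that the weight exceeds $x$.

### 2.1 Russian Roulette Series

A *scheme* is a sequence $Y=(Y^{(n)}:n\ge0)$ in which $Y^{(n)}$ is a measurable function of $w_0,\dots,w_n$ and of independent auxiliary randomness $\xi$. Its decrements and biases are
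$$
D_n=Y^{(n-1)}-Y^{(n)},\qquad b_n(\mu)=\mathbb E_\mu[Y^{(n)}]-1/Z(\mu).
$$

**Definition 1.** A scheme is *valid* if, under every weight law,
$$
\mathbb E|Y^{(0)}|+\sum_{n\ge1}\mathbb E|D_n|<\infty\quad\text{and}\quad b_n\to0 .
$$
It is *monotone* if $Y^{(0)}=1/w_0$ and $D_n\ge0$ for all $n\ge1$. It is a *record scheme* if $D_n=0$ whenever $w_n\le\max_{i<n}w_i$.

A valid scheme that starts at $1/w_0$ has $\sum_n\mathbb E|D_n|\ge h-1/Z$. Up to null sets, the monotone schemes are exactly those that attain this minimum under every law.

A *truncation time* is a finite random integer $N\ge0$, independent of the weights and of $\xi$. Put $q_n=\Pr(N\ge n)$. If every $q_n$ is positive, a valid scheme gives the unbiased estimator
$$
S=Y^{(0)}-\sum_{n=1}^N D_n/q_n. \tag{1}
$$
Validity implies $b_n=\sum_{k>n}\mathbb E[D_k]$. The *bias at the truncation time* is
$$
\mathbb E[b_N]=b_0-\sum_{n\ge1}q_n\,\mathbb E[D_n]. \tag{2}
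$$
This is the bias that the factors $1/q_n$ in (1) have to remove. For a monotone scheme it is also the expected total size of the terms that are never computed.

### 2.2 Backward Coupling

Start a chain at weight $w_n$ and offer it $w_{n-1},\dots,w_0$, in that order. From current weight $c$, it accepts $w_i$ if $r_i<w_i/c$, where the $r_i$ are independent and uniform on $(0,1)$. Let $Y_{\rm rb}^{(n)}$ be the reciprocal of the final weight, averaged over the $r_i$. After reversing the labels of the weights, (1) applied to this scheme is RBBCE.

The next lemma is essentially Lemma 3 and Proposition 4 of Wei and Murray (2017). We include the argument because we need the explicit bound.

**Lemma 1.** *The scheme $Y_{\rm rb}$ is a valid, monotone record scheme with positive values, and*
$$
0\le D_n^{\rm rb}\le \frac1{w_0}\prod_{i<n}\Big(1-\frac{w_i}{w_n}\Big)_+ . \tag{3}
$$

*Proof.* Run the chains started at $w_n$ and at $w_{n-1}$ with the same $r_i$. If the first accepts $w_{n-1}$, they coincide. As long as the first has rejected every offer, all these offers are below $w_n$. The second chain then holds the smaller weight, so it accepts whenever the first does.

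The chains therefore end together unless the first rejects all $n$ offers. The probability of that event is the product in (3). On it, the first chain ends at $w_n$ and the second ends in $[w_0,w_n)$. This proves (3), and with it monotonicity and the record property.

An independence chain with positive weights converges in total variation to its target (Tierney, 1994). Here the target is $w\,\mu(dw)/Z$, under which $1/w$ has mean $1/Z$. The reciprocal of the final weight is at most $1/w_0$, so uniform integrability gives $b_n^{\rm rb}\to0$. Finally, $\sum_nD_n^{\rm rb}\le1/w_0$. ∎

## 3 Using Capped Weights to Bound the Bias

Suppose that the weights have a largest possible value. A record scheme reaches its limit as soon as that value appears. The same observation underlies perfect sampling from independence chains (Corcoran and Tweedie, 2002). A monotone scheme, at any random time, is still at or above its limit.

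To use this comparison for an arbitrary $\mu$, we represent a sample of geometric length as the start of an infinite sample from a law with a random cap.

Fix $s\in(0,1)$. Draw $U\in(0,1)$ with probability density
$$
\kappa(u)=\frac{1-s}{(1-su)^2}.
$$
Given $U=u$, draw $v_0,v_1,\dots$ independently from the law with density $s$ on $(0,u)$ and an atom of mass $1-su$ at $u$. Let $\tau+1$ be the index at which the atom occurs for the second time.

**Lemma 2.** *For every $n\ge0$, the law of $(v_0,\dots,v_n)$ restricted to the event $\{\tau\ge n\}$ has constant density $s^n$ on $(0,1)^{n+1}$.*

*Proof.* The event says that at most one of $v_0,\dots,v_n$ equals $U$. Consider a point with distinct coordinates, the largest being $v$.

If no coordinate equals $U$, then $U>v$. This case contributes density
$$
s^{n+1}\int_v^1\kappa(u)\,du=s^n\Big(1-\frac{1-s}{1-sv}\Big).
$$
If exactly one coordinate equals $U$, it is the largest, so $U=v$. This case contributes
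$$
s^n(1-sv)\kappa(v)=s^n\,\frac{1-s}{1-sv}.
$$
The two contributions add to $s^n$. ∎

Let $\omega$ be the quantile function of $\mu$, and run a scheme on the weights $w_i=\omega(v_i)$. Given $U=u$, these weights are i.i.d. with some law $\nu_u$, and we write $\mathbb E_u$ for the conditional expectation. The law $\nu_u$ is supported in $(0,\omega(u)]$ and has $h(\nu_u)\le h(\mu)+1/\omega(u)$. It is therefore a weight law.

**Proposition 1.** *Let $Y$ be any valid scheme, and let $Y_*$ be a valid record scheme with biases $b_n^*$. For every weight law $\mu$ and every $s\in(0,1)$,*
$$
(1-s)\sum_{n\ge0}s^n\big(b_n(\mu)-b_n^*(\mu)\big)=\int_0^1\mathbb E_u\Big[\sum_{n>\tau}D_n\Big]\kappa(u)\,du. \tag{4}
$$

*Proof.* Write $Y^{(\tau)}=Y^{(0)}-\sum_{n\ge1}D_n\mathbf 1\{\tau\ge n\}$. By Lemma 2, the $n$th term has mean $s^n\mathbb E_\mu[D_n]$ and absolute mean $s^n\mathbb E_\mu|D_n|$. The case $n=0$ of the lemma shows that $w_0\sim\mu$. Hence $Y^{(\tau)}$ is integrable, and
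$$
\begin{aligned}
\int_0^1\mathbb E_u[Y^{(\tau)}]\,\kappa(u)\,du
&=\mathbb E_\mu[Y^{(0)}]-\sum_{n\ge1}s^n\mathbb E_\mu[D_n]\\
&=\frac1{Z(\mu)}+(1-s)\sum_{n\ge0}s^nb_n(\mu).
\end{aligned}
$$
Validity under $\nu_u$ gives
$$
\mathbb E_u[Y^{(\tau)}]=\frac1{Z(\nu_u)}+\mathbb E_u\Big[\sum_{n>\tau}D_n\Big].
$$
Both identities also hold for $Y_*$. The largest possible weight $\omega(u)$ has appeared by index $\tau$, so all decrements of $Y_*$ after $\tau$ vanish. Subtracting the identities for the two schemes proves (4). ∎

Thus a valid scheme can have a smaller signed bias than RBBCE at a geometric time only by moving upwards under some capped law.

### 3.1 Truncation Times at Which Backward Coupling Is Optimal

The sequence $(q_n)_{n\ge1}$ is *completely monotone* if
$$
\sum_{l=0}^i(-1)^l\binom il q_{k+l}\ge0\qquad\text{for all }k\ge1,\ i\ge0. \tag{5}
$$
By Hausdorff's moment theorem (Feller, 1971, VII.3), this holds exactly when $q_n=\int s^{n-1}\eta(ds)$ for a finite positive measure $\eta$ on $[0,1]$. Since $q_n\to0$, the measure has no atom at 1.

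Geometric tails qualify. So do power laws, because
$$
n^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^1s^{n-1}\big(\log(1/s)\big)^{\gamma-1}ds\qquad(\gamma>0).
$$

**Theorem 1.** *For a truncation time $N$, the following are equivalent.*

*(i) The sequence $(q_n)_{n\ge1}$ is completely monotone.*

*(ii) For every valid monotone scheme and every weight law $\mu$,*
$$
\mathbb E[b_N(\mu)]\ \ge\ \mathbb E[b_N^{\rm rb}(\mu)]. \tag{6}
$$

*Suppose in addition that (i) holds and $q_2>0$. If a valid monotone scheme gives equality in (6) for all finitely supported laws, then $b_n(\mu)=b_n^{\rm rb}(\mu)$ for every $n$ and every weight law.*

*Proof.* **(i) implies (ii).** Apply (4) with $Y_*=Y_{\rm rb}$. Its right side is nonnegative. Both schemes have the same $b_0$, so (2) with $q_n=s^n$ gives
$$
\sum_{n\ge1}s^{n-1}\mathbb E_\mu[D_n]\le\sum_{n\ge1}s^{n-1}\mathbb E_\mu[D_n^{\rm rb}]. \tag{7}
$$
This extends to $s=0$ by continuity. Integrate against $\eta$ and use (2) again.

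**(ii) implies (i).** Suppose that (5) fails for some $k,i\ge1$. Define the events
$$
E_n=\{w_0=\dots=w_{n-1}=1,\ w_n=2\},\qquad
F=E_k\cap\{w_{k+1}\ne1,\dots,w_{k+i}\ne1\}.
$$
On $E_n$ we have $D_n^{\rm rb}=2^{-n-1}$. Modify RBBCE in two steps:

1. For $l=0,\dots,i$, subtract $\varepsilon(-1)^l\binom il\mathbf 1_{E_{k+l}}$ from $D_{k+l}^{\rm rb}$.
2. Add $\varepsilon\mathbf 1_F$ to decrement number $k+i$.

For small $\varepsilon>0$, all decrements remain nonnegative.

Under any weight law $\nu$, put $y=\nu(\{1\})$ and $p=\nu(\{2\})$. The two steps change the expected sum of the decrements by $-\varepsilon py^k(1-y)^i$ and $+\varepsilon py^k(1-y)^i$. The modified scheme is therefore valid and monotone. By (2),
$$
\mathbb E[b_N]-\mathbb E[b_N^{\rm rb}]
=\varepsilon py^k\Big[\sum_{l=0}^i(-1)^l\binom ilq_{k+l}\,y^l-q_{k+i}(1-y)^i\Big].
$$
The bracket is negative for $y$ close to 1. Taking $p=1-y>0$ contradicts (ii).

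**Equality.** Fix a list $(x_0,\dots,x_n)$ of positive numbers whose maximum occurs at least twice. Let $\mu$ be uniform on its distinct values. Since $q_2>0$, the measure $\eta$ gives positive mass to $(0,1)$. Equality in (6) thus forces equality in (7) for some $s\in(0,1)$. By (4), $D_n=0$ almost surely on $\{\tau<n\}$.

With positive probability, $\omega(U)$ is the maximum of the list, the first $n+1$ weights reproduce the list, and two copies of its maximum come from the atom. On this event $\tau<n$. Hence $D_n(x_0,\dots,x_n,\xi)=0$ for almost every $\xi$.

Now take any $\mu$ and any $s$. On $\{\tau<n\}$ the maximum of $w_0,\dots,w_n$ is repeated, so the right side of (4) vanishes. The power series on the left is zero for all $s\in(0,1)$, and so all its coefficients are zero. ∎

The lower bound uses validity only under $\mu$ and the laws $\nu_u$. When $\mu$ has finite support, it therefore applies even to competitors that are valid only on finite state spaces.

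### 3.2 A Closed Form, and Other Functions of $Z$

The proofs of Proposition 1 and of (6) do not use the form of the function $1/z$. To estimate $f(Z)$, replace the condition $h<\infty$ by $\mathbb E|f(w)|<\infty$, measure bias from $f(Z)$, and start monotone schemes at $f(w_0)$. Any valid monotone record scheme is then optimal in the sense of (6). We construct one for a family of functions that includes $z^{-k}$ for $k>0$, and $-\log z$.

**Proposition 2.** *Let $f$ be smooth on $(0,\infty)$, with $(-1)^jf^{(j)}\ge0$ for all $j\ge2$. Set $Y^{(0)}=f(w_0)$ and*
$$
D_n=\frac1{n!}\int_0^{w_n}|f^{(n+1)}(x)|\prod_{i<n}(x-w_i)_+\,dx. \tag{8}
$$
*This is a valid monotone record scheme for $f(Z)$. It minimizes $\mathbb E[b_N]$ among valid monotone schemes for $f(Z)$, for every completely monotone $(q_n)_{n\ge1}$ and every law on $(0,\infty)$ with $Z$ and $\mathbb E|f(w)|$ finite.*

*Proof.* Monotonicity and the record property are immediate from (8), so only validity needs proof.

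By Bernstein's theorem (Feller, 1971, XIII.4), $f''$ is the Laplace transform of a positive measure. Thus $f'$ is holomorphic in the right half-plane, and its Taylor series at $x$ converges at $z(x)\in(0,x]$. Tonelli's theorem gives
$$
\begin{aligned}
\sum_{n\ge1}\mathbb E[D_n]
&=\int_0^\infty\bar\mu(x)\sum_{n\ge1}\frac{|f^{(n+1)}(x)|}{n!}\,(x-z(x))^n\,dx\\
&=\int_0^\infty\bar\mu(x)\big[f'(x)-f'(z(x))\big]\,dx.
\end{aligned}
$$
The last integrand is almost everywhere the derivative of the locally absolutely continuous function
$$
J(x)=\mathbb E[f(\min(w,x))]-f(z(x))\ \ge 0.
$$
For $x\ge1$, convexity gives $|f(\min(w,x))|\le|f(w)|+|f(1)|+|f'(1)|\,w$. Hence $J(\infty)=\mathbb E[f(w)]-f(Z)$.

If $f(0+)$ is finite, then $J(0+)=0$. Otherwise $f$ is positive and decreasing near zero, and there $J(x)\le\mathbb E[f(w);\,w<x]\to0$.

In both cases $\sum_n\mathbb E[D_n]=\mathbb E[f(w)]-f(Z)$, which is validity. ∎

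By (4), any two valid record schemes have the same biases. Taking $f(z)=1/z$ in (8) therefore gives
$$
\mathbb E[D_n^{\rm rb}]=(n+1)\int_0^\infty\lambda(x)^n\,\frac{\bar\mu(x)}{x^2}\,dx. \tag{9}
$$
Summing the terms after the $n$th,
$$
b_n^{\rm rb}=\int_0^\infty\lambda(x)^{n+1}\big[1+(n+1)(1-\lambda(x))\big]\frac{\bar\mu(x)}{z(x)^2}\,dx. \tag{10}
$$
These formulas are counterparts of the spectral expressions of Liu (1996) and Smith and Tierney (1996).

## 4 Bias at a Fixed Budget

A deterministic $N\ge2$ violates (5), so RBBCE can be beaten there. We now bound the possible gain. The argument applies to a class larger than the monotone schemes.

**Definition 2.** For $C\ge1$, a scheme is *$C$-stable* if $\mathbb E_\nu|Y^{(n)}|\le C\,h(\nu)$ for every $n$ and every weight law $\nu$.

Valid monotone schemes are 2-stable, because $|Y^{(n)}|\le2/w_0-Y^{(n)}$ and $\mathbb E[Y^{(n)}]\ge1/Z$. The reciprocal of the running average of the weights is 1-stable. So is RBBCE applied to batch averages, if we report $1/w_0$ until the first batch is complete and update after each batch.

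Following Jacob and Thiery (2015), we perturb the probability of rare large weights. Fix $\mu$ and $n$, and set
$$
M_n=22\,C\,hZ^2(n+1),\qquad a=\bar\mu(M_n).
$$
When $a>0$, define
$$
\mu_y=(1-y)\,\mu(\cdot\mid w\le M_n)+y\,\mu(\cdot\mid w>M_n),
$$
so that $\mu_a=\mu$. The constants $Z$ and $h$ below always refer to $\mu$.

**Lemma 3.** *If $a>0$, every $C$-stable scheme satisfies*
$$
b_n(\mu)-b_n(\mu_y)\ \ge\ \Big(1-\frac ya\Big)\frac{\Pi(M_n)}{2Z}\qquad(0\le y\le a).
$$

*Proof.* Put $m=n+1$. Since $hZ\ge1$, Markov's inequality gives $a\le1/(22m)$. Also, $h(\mu_y)\le h(\mu_0)\le2h$ for all $y\in[0,1]$.

Condition on the number of weights above $M_n$. This gives
$$
G(y):=\mathbb E_{\mu_y}[Y^{(n)}]=\sum_{j=0}^mc_j\,y^j(1-y)^{m-j},
\qquad
\sum_{j=0}^m|c_j|\,y^j(1-y)^{m-j}\le2Ch .
$$
At $y=1/m$, the inequality implies $\sum_{j\ge1}|c_j|m^{-j}\le2eCh$. For $y\le1/(2m)$ we have $jy^{j-1}\le m^{1-j}$, and hence
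$$
|G'(y)|\le2eChm+\frac{2Chm}{1-y}\le10\,Chm .
$$

Let $Z_-=Z(\mu_0)\le Z$ and $Z_+=Z(\mu_1)>M_n$. For $y\le a$ we have $Z(\mu_y)\le Z$, so
$$
\frac{d}{dy}b_n(\mu_y)=G'(y)+\frac{Z_+-Z_-}{Z(\mu_y)^2}
\ge\frac{Z_+-Z-10\,ChZ^2m}{Z^2}\ge\frac{Z_+}{2Z^2}.
$$
Integrate from $y$ to $a$, and use $aZ_+=Z\,\Pi(M_n)$. ∎

We say that $\mu$ has *tail index* $\alpha$ if $\bar\mu(x/t)/\bar\mu(x)\to t^\alpha$ as $x\to\infty$, for every $t>0$. We use three standard facts (Bingham et al., 1987, §1.5):

- The convergence is locally uniform in $t$.
- For each $\delta>0$, the ratio is at most $2\max(t^{\alpha-\delta},t^{\alpha+\delta})$ whenever $x$ and $x/t$ exceed some $x_0$ (Potter's bound).
- If $\alpha>1$, then $\Pi(x)\sim\frac{\alpha}{\alpha-1}\,x\bar\mu(x)/Z$ (Karamata's theorem).

Let $\mathcal B(\mu)$ be the set of laws $\nu$ with $\frac12\le d\nu/d\mu\le2$.

**Lemma 4.** *If the weight law $\mu$ has tail index $\alpha>1$, then*
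$$
b_n^{\rm rb}(\mu)\sim\alpha\,\Gamma(\alpha-1)\,\frac{n\bar\mu(nZ)}{Z}\sim\Gamma(\alpha)\,\frac{\Pi(nZ)}{Z},
$$
*and $\sup_{\nu\in\mathcal B(\mu)}b_n^{\rm rb}(\nu)$ has the same order.*

*Proof.* Take $x_0$ from Potter's bound with $0<\delta<\alpha-1$. The function $\lambda$ is nondecreasing and $\mathbb E[D_1^{\rm rb}]\le h$. By (9), the range $x\le x_0$ therefore contributes at most $h\sum_{k>n}(k+1)\lambda(x_0)^{k-1}$ to the bias. This is exponentially small.

For $x>x_0$, the integrand in (10) is at most
$$
2z(x_0)^{-2}\,e^{-nz(x_0)/(2x)}\,\bar\mu(x).
$$
Substitute $x=nZ/t$. Potter's bound justifies dominated convergence, which gives
$$
b_n^{\rm rb}(\mu)\sim\frac{n\bar\mu(nZ)}{Z}\int_0^\infty e^{-t}(1+t)\,t^{\alpha-2}dt .
$$
The integral equals $\alpha\Gamma(\alpha-1)$, and Karamata's theorem gives the second form.

For $\nu\in\mathcal B(\mu)$, the quantities $h$, $z(x)$ and $\bar\mu(x)$ change by at most a factor of 2. The same two upper bounds thus give $O(n\bar\mu(nZ))$, uniformly in $\nu$. ∎

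**Proposition 3.** *For every weight law $\mu$ and every $n$:*

*(a) A $C$-stable scheme has $\sup_{\nu\in\mathcal B(\mu)}|b_n(\nu)|\ge\Pi(M_n)/(8Z)$.*

*(b) A valid monotone scheme has $b_n(\mu)\ge\Pi(M_n)/(2Z)$, where $M_n$ is defined with $C=2$.*

*If $\mu$ has tail index $\alpha>1$, then RBBCE meets both bounds as $n\to\infty$, up to factors that depend only on $\mu$ and $C$.*

*Proof.* Both bounds are trivial when $a=0$. For (a), use Lemma 3 with $y=a/2$. Both $\mu$ and $\mu_{a/2}$ lie in $\mathcal B(\mu)$. For (b), use $y=0$ and $b_n(\mu_0)\ge0$. The last claim follows from Lemma 4 and Karamata's theorem. ∎

Whether the leading constant can be improved depends on the tail.

**Proposition 4.** *Let $\mu$ be a weight law.*

*(a) If $\mathbb E_\mu[w^2]=\infty$, every valid monotone scheme has $\limsup_n b_n(\mu)/b_n^{\rm rb}(\mu)\ge1$.*

*(b) If $\mu$ has tail index $\alpha>2$, some valid monotone scheme has $\lim_n b_n(\mu)/b_n^{\rm rb}(\mu)<1$. Its definition uses $\alpha$ and $Z(\mu)$.*

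*Proof.* (a) By (9), and because $\lambda(x)\to1$,
$$
\sum_{n\ge0}b_n^{\rm rb}=\sum_{n\ge1}n\,\mathbb E[D_n^{\rm rb}]
=2\int_0^\infty\frac{x\lambda(x)\bar\mu(x)}{z(x)^3}\,dx=\infty .
$$
Theorem 1 gives $\sum_ns^nb_n\ge\sum_ns^nb_n^{\rm rb}$. If $b_n\le(1-\varepsilon)b_n^{\rm rb}$ for all large $n$, this fails as $s\uparrow1$.

(b) Choose a smooth nonzero function $g\ge0$ on $\mathbb R$, supported in an interval $[t_0,t_1]\subset(0,(\alpha-2)/2)$. Let $\varepsilon=t_0/\|g''\|_\infty$. For $x>0$, put
$$
\ell=\frac{x}{Z(\mu)},\qquad g_n=\varepsilon\ell^3g(n/\ell),\qquad
e_n=g_n-2g_{n-1}+g_{n-2},\qquad y_i=\Big(1-\frac{w_i}x\Big)_+ .
$$
We have $|e_n|\le t_0\ell$, and $e_n=0$ unless $n\ge t_0\ell$. Hence $|e_n|\le n$ for $n\ge1$. Start at $1/w_0$ and use the nonnegative decrements
$$
D_n=\int_0^{w_n}\Big[(n+1-e_n)\prod_{i<n}y_i
+g_{n-2}(1-y_{n-1})(1-y_{n-2})\prod_{i<n-2}y_i\Big]\frac{dx}{x^2},
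$$
where the second term is absent for $n\le2$.

Under any weight law, write $\lambda$ for the corresponding value of $\lambda(x)$. The mean of the bracket exceeds $(n+1)\lambda^n$ by
$$
g_{n-2}\lambda^{n-2}(1-\lambda)^2-e_n\lambda^n. \tag{11}
$$
For each $x$, only finitely many of these terms are nonzero, and they sum to zero over $n\ge1$. By Tonelli's theorem and (9), the scheme is valid.

The sum of (11) over indices greater than $n$ is
$$
\psi_n(x)=\lambda^{n-1}\big[\lambda(g_n-g_{n-1})+(1-\lambda)g_{n-1}\big].
$$
Now work under $\mu$, and put $t=n/\ell$. For $n\ge2$, $\psi_n$ vanishes unless $t\in[t_0,2t_1]$. Uniformly on this interval, $\ell(1-\lambda)=z(x)/Z\to1$, and so
$$
\frac{\psi_n(x)}{\varepsilon\ell^2}\to e^{-t}\big(g'(t)+g(t)\big).
$$
It follows that
$$
b_n-b_n^{\rm rb}=\int_0^\infty\psi_n(x)\frac{\bar\mu(x)}{x^2}\,dx
=\varepsilon\,\frac{n\bar\mu(nZ)}{Z}\Big[\int_0^\infty t^{\alpha-2}e^{-t}(g'+g)\,dt+o(1)\Big].
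$$
Integration by parts turns the last integral into $\int g(t)e^{-t}t^{\alpha-3}(2t-\alpha+2)\,dt$, which is negative by the choice of support. Lemma 4 completes the proof. ∎

## 5 Finite Variance

Lemma 3 also shows that the late terms of a monotone series must carry substantial mass on the rare runs that contain a large weight. This determines when the estimator (1) can have finite variance. We allow finitely many initial steps that are not monotone, so that batching is covered.

**Proposition 5.** *Suppose that $q_n$ lies between two positive multiples of $n^{-\gamma}$ for $n\ge1$, with $\gamma>1$. Let $\mu$ be a weight law with $\mathbb E[w^{-2}]<\infty$. The following are equivalent.*

*(i) $\mathbb E[w^{1+\gamma}]<\infty$.*

*(ii) RBBCE has finite variance under $\mu$.*

*(iii) The estimator (1) has finite variance under $\mu$ for some valid scheme that is $C$-stable for some $C$ and has $D_n\ge0$ for all $n$ beyond a fixed index $n_0$.*

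*Proof.* **(i) implies (ii).** Write $S=1/w_0-V$. Expand the square, and use $\sum_kD_k^{\rm rb}\le1/w_0$ together with (3):
$$
\mathbb E[V^2]\le2\sum_{n\ge1}\frac1{q_n}\mathbb E\Big[D_n^{\rm rb}\sum_{k\ge n}D_k^{\rm rb}\Big]
\le2\,\mathbb E[w^{-2}]\;\mathbb E\Big[\sum_{n\ge1}\frac{\lambda(w)^{n-1}}{q_n}\Big].
$$
The last sum is at most a constant times $(1-\lambda(w))^{-1-\gamma}$. The function $z$ is concave and nondecreasing with $z(0)=0$, so $1-\lambda(x)\ge z(1)/\max(1,x)$. The expectation is therefore finite.

**(ii) implies (iii).** This follows from Lemma 1.

**(iii) implies (i).** We may assume that $\mu$ has unbounded support. Increase $n_0$ until $\Pr(N=n_0)>0$. The variable $S_0=Y^{(0)}-\sum_{n=1}^{n_0}D_n/q_n$ is independent of $N$ and equals $S$ on $\{N=n_0\}$. It is thus square integrable, and so is
$$
V=(S_0-S)\mathbf 1\{N>n_0\}=\sum_{n_0<k\le N}D_k/q_k\ \ge0 .
$$

For $n\ge\max(n_0,1)$, define
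$$
a_n=\bar\mu(M_n),\qquad A_n=\Big\{N>n,\ \max_{i\le N}w_i>M_n\Big\}.
$$
Below, $c_1,\dots,c_3$ are positive constants that do not depend on $n$. A union bound gives
$$
\Pr(A_n)\le a_n\,\mathbb E[N+1;\,N>n]\le c_1a_nn^{1-\gamma}. \tag{12}
$$
Let $\mu_0=\mu(\cdot\mid w\le M_n)$. Since the decrements beyond $n$ are nonnegative,
$$
\begin{aligned}
\mathbb E[V;A_n]&\ge\sum_{k>n}\mathbb E_\mu\Big[D_k;\ \max_{i\le k}w_i>M_n\Big]\\
&=b_n(\mu)-\sum_{k>n}(1-a_n)^{k+1}\mathbb E_{\mu_0}[D_k]\\
&\ge b_n(\mu)-b_n(\mu_0)\ \ge\ c_2\,a_nn .
\end{aligned} \tag{13}
$$
The last step uses Lemma 3 and $\Pi(M_n)\ge a_nM_n/Z$.

Let $I$ be a finite set of powers of two, all at least $\max(n_0,1)$. Put
$$
\Phi=\sum_{n\in I}n^\gamma\mathbf 1_{A_n},\qquad \Sigma=\sum_{n\in I}a_nn^{1+\gamma}.
$$
The sum $\Phi$ is at most twice its largest term, so (12) gives $\mathbb E[\Phi^2]\le4c_1\Sigma$. By (13), $\mathbb E[V\Phi]\ge c_2\Sigma$. The Cauchy–Schwarz inequality now yields $\Sigma\le c_3\mathbb E[V^2]$ for every $I$.

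Since $M_n$ is proportional to $n+1$, this dyadic summability is equivalent to (i). ∎

Wei and Murray's experiments use $\gamma=1.1$. Provided that $\mathbb E[w^{-2}]<\infty$, that choice gives finite variance exactly when $\mathbb E[w^{2.1}]<\infty$. Neither a fixed batch size nor another monotone series weakens this condition.

### 5.1 Comparison to Product Estimators

Propositions 3(a) and 5 need some restriction on the scheme. To see this, take the product expansion of $1/Z$ (Blanchet et al., 2015; Moka et al., 2019; Chopin et al., 2024) and let its step size decrease.

**Example 1.** Set
$$
R_n=\prod_{i=1}^n\Big(1-\frac{w_i}{\sqrt i}\Big),\qquad Y^{(n)}=\sum_{k=0}^n\frac{R_k}{\sqrt{k+1}}.
$$
Telescoping gives $b_n=-Z^{-1}\prod_{i=1}^{n+1}(1-Z/\sqrt i)$. Dominated convergence gives $\mathbb E|1-tw|=1-tZ+o(t)$ as $t\downarrow0$. The scheme is therefore valid, and its bias is $O(e^{-c\sqrt n})$ for some $c>0$, uniformly on $\mathcal B(\mu)$.

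If $\mathbb E[w^2]<\infty$, then $\mathbb E[(1-tw)^2]=1-2tZ+O(t^2)$, so $\mathbb E[R_n^2]$ decays in the same way. Thus $\sum_n(\mathbb E[D_n^2]/q_n)^{1/2}<\infty$ for every power-law truncation, and (1) has finite variance.

This scheme is not stable. For constant weights $w=Z$, the size of $Y^{(1)}=1+(1-Z)/\sqrt2$ grows with $Z$, while the quantity being estimated tends to zero.

## 6 Demonstration

Both directions of Theorem 1 can be checked by hand for two-valued weights. Let $w=1$ with probability $y$ and $w=2$ otherwise. Then
$$
b_n^{\rm rb}=\frac{1-y}{2-y}\Big(\frac y2\Big)^{n+1}.
$$

First take $q_n=s^n$. With probability $(1-s)y/(1-sy)$, the capped law $\nu_U$ is a point mass at 1. Otherwise it has mean $2-sy$. Every valid monotone scheme therefore satisfies
$$
\mathbb E[Y^{(N)}]\ge\frac{(1-s)y}{1-sy}+\frac{1-y}{(1-sy)(2-sy)}.
$$
For $s=y=\frac12$ the bound is $\frac57$. Summing the RBBCE series directly gives $\frac34-\frac1{28}=\frac57$.

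Next take $N=2$. Condition (5) fails for $k=1$ and $i=2$, and the modification in the proof of Theorem 1 is allowed with $\varepsilon=\frac1{16}$. For $y=\frac45$, it lowers $b_2$ from $\frac{16}{1500}$ to $\frac7{1500}$. It raises $b_1$ by $\frac{15}{1500}$ and leaves all other biases unchanged. Every geometric average of the biases thus increases, as the theorem requires.

## 7 Discussion

Monotonicity entered the analysis of RBBCE as a way to prove integrability. Our results show that, among valid monotone schemes, optimality at geometric times determines the whole bias sequence. That sequence is the one produced by independence Metropolis–Hastings, although the optimization problem makes no reference to Markov chains. Formula (8) solves the same problem for $Z^{-k}$, which arises with $k$ independent observations, and for $-\log Z$.

Theorem 1 concerns bias at the truncation time. We have not shown that RBBCE minimizes the variance of (1) or the probability of a negative estimate. Proposition 5 identifies only when finite variance is possible, and it assumes that truncation is independent of the weights. It does not cover estimators that stop at a meeting time, such as that of Deligiannidis et al. (2024). For fixed budgets and tail index $\alpha>2$, we have shown that the best leading constant is positive and smaller than that of RBBCE, but we have not determined it.

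## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Blanchet, J. H., Chen, N. and Glynn, P. W. (2015). Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*.

Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

Corcoran, J. N. and Tweedie, R. L. (2002). Perfect sampling from independent Metropolis–Hastings chains. *Journal of Statistical Planning and Inference*, 104.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024, revised 2026). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

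Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics*, 43.

Kurennoy, A., Yarullin, R. and Reid, F. (2026). Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 30.

Moka, S. B., Kroese, D. P. and Juneja, S. (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. *Winter Simulation Conference*. arXiv:1907.01843.

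Smith, R. L. and Tierney, L. (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics*, 22.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli*, 28.

Wei, C. and Murray, I. (2017). Markov chain truncation for doubly-intractable inference. *AISTATS*. arXiv:1610.05672.
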